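# Competitive Scheduling of Monotone Filters in Tree Search with Fixed Branching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study at which choice points of a tree search an expensive filtering algorithm should be called. The problem has $n$ binary variables, the branching scheme is fixed, and there are $k$ monotone filters with known costs per call between $1$ and $c$. For a fixed bound on the objective, we give a deterministic scheduler whose cost on every instance is within a factor $O(k\log(nkc))$ of the best placement of calls in hindsight. In branch and bound, the same factor holds up to an additive term, polynomial in $n$, $k$ and $c$, per improving solution. Every scheduler that treats the filters as black boxes loses a factor $\Omega(k\log(n/k))$, even with randomization. A depth-first scheduler that filters only at the current choice point can lose a polynomial factor. We apply the upper bound to the cost based filters for the Constrained Knapsack Problem.

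**Keywords:** constraint programming, cost based filtering, adaptive propagation, competitive analysis, constrained knapsack problems.

## 1 Introduction

Cost based filtering [7] removes values that cannot occur in an improving solution. Fahle and Sellmann [6] developed several such filters for knapsack constraints. They observed that the best choice among them depends on the size of the search and on the time consumed by the other constraints. Later work made the individual calls faster [10, 13]. The decision where to make them is still taken heuristically.

We show that this decision can be made online with a logarithmic guarantee. Our benchmark is a *plan*, which knows the instance and may call any sequence of filters at each node. For $k$ monotone filters of known cost at most $c$ and a fixed branching scheme, we prove the following.

- Suppose a plan spends $N^*$ on choice points and $\Phi^*$ on filters, with a fixed objective bound. For any chosen $0<\delta\le1$, our scheduler spends at most
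$$(1+\delta)N^*+O\Big(\frac k\delta\log\frac{nkc}\delta\Big)\Phi^*.$$
In particular, useless filters cost at most a factor $1+\delta$. If the bound rises during the search, a term polynomial in $n,k,c,1/\delta$ is added per improving solution (Theorem 3.4).
- For a fixed bound, polynomial $c$, and $k\le n^{1-\varepsilon}$, the best competitive ratio of a black-box scheduler is $\Theta(k\log n)$ (Corollary 4.3).
- A depth-first scheduler that filters only at the current choice point has ratio $\Omega(\sqrt n)$, already for one filter of cost at most $n$ (Proposition 4.1).

### 1.1 Constrained Knapsack Problems

In a Constrained Knapsack Problem (CKP) [6], we maximize $p^Tx$ over a set $F\subseteq\{x\in\{0,1\}^n\mid w^Tx\le C\}$ defined by arbitrary additional rules. Given a bound $B$, a *solution* is a point $x\in F$ with $p^Tx>B$. A search starts with $B=B_0$ and runs in one of two modes.

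- In **fixed mode**, $B$ never changes and all solutions are listed. This covers proofs of optimality, which are measured in the experiments of [6]. It also covers listing the improving columns in column generation.
- In **improving mode**, $B$ is raised to the profit of each solution found. This is branch and bound.

Only Section 3.4 uses the knapsack inequality. All other results hold for any $F\subseteq\{0,1\}^n$.

### 1.2 Scheduling vs. Branching

The plan and the scheduler follow the same branching scheme, for example a static order that skips fixed variables. We do not cover branching heuristics that react to filtering in other ways, or nogood learning. Every call of a filter has the same cost, so savings from incremental data structures are not modeled.

Section 2 defines the model and reviews earlier work. Section 3 presents and analyzes the scheduler. Section 4 proves the lower bounds, and Section 5 concludes.

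## 2 Preliminaries

### 2.1 Filters

A *domain* is a subcube of $\{0,1\}^n$ or the empty set.

**Definition 2.1** A *filter* $f$ assigns to every bound $B$ and domain $D$ a domain $f^B(D)\subseteq D$ that contains all solutions in $D$. It is *monotone* if
$$D\subseteq E,\quad B\ge B'\quad\Longrightarrow\quad f^B(D)\subseteq f^{B'}(E).$$

The propagation that the solver performs at every choice point is modeled by a monotone filter $\beta$ with $\beta^B\circ\beta^B=\beta^B$. It may be the identity.

In addition, there are $k\ge1$ optional monotone filters $f_1,\dots,f_k$. A *call* of $f_j$ replaces $D$ by $f_j^B(\beta^B(D))$ and costs $c_j\ge1$. We put $c=\max_jc_j$. The optional filters need not be idempotent, commute, or be comparable in strength.

### 2.2 Branching Schemes and Plans

A *branching scheme* is a complete binary tree of depth $n$. Each node $v$ carries a subcube $Q_v$, and the root carries $\{0,1\}^n$. The children of an inner node $v$ carry the left and right *halves* of $v$, obtained by fixing one free variable of $Q_v$. The scheme orders all points from left to right.

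A set *straddles* $v$ if it meets both halves of $v$. The cubes of a scheme are nested or disjoint. Therefore,
$$\text{if a subset of }Q_{v'}\text{ straddles }v,\text{ then }Q_v\subseteq Q_{v'}.\tag{1}$$

*Processing* a domain $D$ costs $1$. First, $D$ is replaced by $\beta^B(D)$. If the result has at most one point, it is *closed*, and the point is reported if it is a solution. Otherwise there is a unique $v$ such that $D\subseteq Q_v$ and $D$ straddles $v$. Then $D$ is *split at $v$* into its intersections with the two halves.

**Definition 2.2** A *plan* is a finite tree of operations. Each operation $o$ has a nonempty input domain $E_o$, and the first has input $\{0,1\}^n$. There are two kinds of operation.

1. Process $E_o$. If it is split, each part is the input of a successor.
2. Call a filter $f_j$, at cost $c_j$. The output may be any domain $E_o'$ with $f_j^B(\beta^B(E_o))\subseteq E_o'\subseteq E_o$. If nonempty, it is the input of a successor.

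Operations are executed depth first, left before right, each with the current bound. We write $N^*$ for the number of processing operations and $m_j^*$ for the number of calls of $f_j$, and put $\Phi^*=\sum_jc_jm_j^*$. The least cost $N^*+\Phi^*$ of a plan is denoted by $\mathrm{OPT}$.

The freedom in choosing $E_o'$ lets a plan use weaker filters, including non-monotone ones.

A *record* is a point of $F$ whose profit exceeds both $B_0$ and the profits of all points of $F$ to its left. In improving mode, the records are exactly the solutions that every plan reports, and $I$ denotes their number. In fixed mode, we set $I=0$.

### 2.3 Schedulers

**Definition 2.3** A *scheduler* knows the scheme and the costs, and learns about $\beta$ and the $f_j$ only by using them. It grows a search tree from $\{0,1\}^n$. In each *move*, it processes an open leaf or calls a filter on the domain of any node. Passing reductions to descendants and discarding empty leaves are free. It stops when no open leaf remains.

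A scheduler has *competitive ratio* at most $R$ if its expected cost is at most $R\cdot\mathrm{OPT}$ on every instance.

### 2.4 Techniques for Controlling Propagation

Adaptive propagation has been based on meta-level reasoning [5], observed deletions and failures [17], bandit algorithms [2], backtrack counts [20], and supervised learning [19]. The order of calls within one choice point is studied in [11, 16]. Probabilistic analyses of when particular filters are useful appear in [4, 9].

Closest to our benchmark is the work of Van Cauwelaert, Lombardi and Schaus [18]. They replay a fixed search tree to estimate experimentally what could be gained by calling a propagator more selectively.

Running all filters to a common fixpoint at every node gives ratio $O(nkc)$. We know of no better previous guarantee against arbitrary plans.

Our scheduler uses three known ideas. Paying for an expensive action after comparable cheap work is the rent-or-buy principle [8]. Alternating between subtrees is interleaved depth-first search [14]. Propagating again at an inner node is done in SCIP [1]. The guarantee resembles that of universal restart strategies [12]. The lower bounds use Yao's principle [21], and the second uses a hierarchy of scales, as in the parking permit problem [15].

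## 3 A Competitive Scheduler

### 3.1 The Algorithm

The scheduler alternates between the two sides of a split and keeps filtering at the split while both sides are open. When one side is finished, the other inherits all progress made there. The alternation ensures that, on average, only logarithmically many nodes need attention in a step. Old nodes are eventually frozen, which limits both the overhead and the memory.

Fix positive integer *periods* $\tau_1,\dots,\tau_k$, and put
$$\tau=\max_j\tau_j,\qquad K_0=(n+2)\tau,\qquad K=nK_0.$$

The scheduler stores a tree in which every inner node has two children and the leaves are the open subproblems. Every node $u$ has a domain $D(u)$ and counters $t_1(u),\dots,t_k(u)$, initially zero. An inner node also has a pointer to one side, initially the left. We write $v(u)$ for the scheme node at which $u$ is split. New nodes are unfrozen.

Starting from a single leaf with domain $\{0,1\}^n$, the scheduler repeats the following **step**.

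1. Follow the pointers from the root to a leaf $\ell$, intersecting each domain with that of its parent. Reverse the pointer of every unfrozen inner node passed. The topmost such node, if there is one, is the *head* of the step.
2. Process $D(\ell)$. If it is split, attach the two parts as children of $\ell$.
3. For every unfrozen inner node $u$ on the path, including $\ell$ if it was split, and for every $j$, increase $t_j(u)$ by one. If now $t_j(u)\ge\tau_j$, reset it to zero and call $f_j$ on $D(u)$.
4. If the head has now been the head of $K_0$ steps, *freeze* it and set its pointer to the left.
5. If $\ell$ was closed and is the root, stop. If it was closed and has a parent $u$, delete both. The sibling of $\ell$ takes the place of $u$, intersects its domain with $D(u)$, and adds the counters of $u$ to its own.

For the analysis, let $\hat D(u)$ be the result of applying $\beta^B$, with the current bound, to the intersection of the domains of $u$ and its ancestors. Three properties follow from the construction.

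- The sets $\hat D(u)$ shrink over time and along every path.
- Every unreported solution lies in $\hat D(\ell)$ for some leaf $\ell$.
- No scheme node is split at twice. Indeed, of two splits, either one lies within a half of the other, or they lie in different halves of an earlier split.

Thus the algorithm is correct and terminates. Let $T$ be its number of steps and $S$ its number of splits. Then $T=2S+1$.

### 3.2 The Cost of the Calls

Consider a node $u$ that is split during the run. Whenever a later step passes through $u$ while it is unfrozen, the head is $u$ or an ancestor of $u$. There are at most $n$ such nodes, and each is the head at most $K_0$ times. So there are at most $K$ such visits.

Count the steps that process a leaf on the left side of $u$, and those that process a leaf on its right side. Let $\mu(u)$ be the smaller number. The unfrozen visits alternate, so there are at most $2\mu(u)+1$ of them. Including the step that splits $u$, each counter of $u$ is incremented at most $2+2\min\{\mu(u),K\}$ times.

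For $s\ge1$, at most $T/s$ nodes have $\mu(u)\ge s$. To see this, suppose that there are $q\ge1$ of them in the tree of all nodes ever created. Then $q+1$ of their sides contain no such node. These sides are disjoint, and each receives at least $s$ steps.

For each $j$, the total number of increments is therefore at most
$$2T+2\sum_{s=1}^K\frac Ts\le(4+2\ln K)\,T.$$
Every call of $f_j$ consumes at least $\tau_j$ increments, and action 5 only transfers them.

The memory is bounded in the same way. The frozen nodes form an initial part of the leftmost path, so there are at most $n$ of them. The right subtree of a frozen node was entered only while that node was unfrozen, hence at most $K$ times. At most $K+1$ steps have reached the first unfrozen node of the leftmost path. Each step creates at most two nodes. We obtain:

**Lemma 3.1** *The scheduler calls $f_j$ at most $(4+2\ln K)T/\tau_j$ times. Its tree always has $O(nK)$ nodes.*

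### 3.3 The Number of Steps

Fix a plan, and let $S^*$ be its number of splits. We will charge the splits of the scheduler to operations of this plan.

For a scheme node $v$, let $b(v)=B_0$ in fixed mode. In improving mode, let $b(v)$ be the maximum of $B_0$ and the profits of the points of $F$ to the left of $Q_v$. The value $b(v)$ does not decrease as we descend in the scheme. Moreover,
$$\text{if }E_o\text{ straddles }v,\text{ then the plan executes }o\text{ with a bound of at most }b(v).\tag{2}$$
Indeed, a solution found before $o$ lies in the left half of a split whose right half contains $E_o$. By (1), that right half also contains $Q_v$.

#### 3.3.1 Frozen Nodes

Let $u$ be frozen, and let $Q_v\supseteq Q_{v(u)}$. When $u$ first became the head, it was on the leftmost path. Thus no unreported solution lay to the left of $Q_{v(u)}$. From then on, $B\ge b(v(u))\ge b(v)$.

Divide the $K_0$ steps with head $u$ into $n+2$ consecutive groups of $\tau$ steps. In each group, every filter is called at $u$. A domain can shrink at most $n+1$ times, so $D(u)$ has a constant value $A$ throughout some group. Hence $A$ is left unchanged by $\beta$ and by each $f_j$, at bounds of at least $b(v)$.

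Let $o$ be a call whose input straddles $v$. The inputs of all its predecessors straddle $v$ too, so (2) applies to them. We follow the path to $o$ and show that $A$ stays inside the domain of the plan. This holds initially. Monotonicity preserves it under a call and under $\beta$. At a split, the half that leads to $o$ contains $Q_v\supseteq A$ by (1). Finally, $D(u)\subseteq A$. This proves:

**Lemma 3.2** *If $u$ is frozen, $Q_v\supseteq Q_{v(u)}$, and $o$ is a call whose input straddles $v$, then $D(u)\subseteq E_o'$.*

#### 3.3.2 Early Splits

Call the split of a leaf $\ell$ *early* if the current bound satisfies $B<b(v(\ell))$. This can happen only in improving mode.

Let $x$ be the leftmost solution at such a moment. It is a record and lies to the left of $Q_{v(\ell)}$, so it belongs to another leaf. At the lowest common ancestor of the two leaves, the step went right. That ancestor is therefore unfrozen, and the head $u$ of the step satisfies $x\in Q_{v(u)}$.

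A record lies in the cubes of $n$ inner scheme nodes. Each of these is split at most once, and the resulting node is the head at most $K_0$ times. Hence there are at most $IK$ early splits.

#### 3.3.3 Charging the Other Splits

Consider a step whose split is not early, just after action 1. Call a leaf *live* if its set $\hat D$ is nonempty. The *key nodes* of the step are its leaf $\ell$ and the inner nodes on its path that have live leaves on both sides. For every key node $u$, the set $\hat D(u)$ lies in $Q_{v(u)}$ and straddles $v(u)$.

The operations whose inputs contain $\hat D(u)$ form a path from the root of the plan. Let $o(u)$ be the last one. By (2), its bound $B'$ satisfies
$$B'\le b(v(u))\le b(v(\ell))\le B.$$
Consequently,
$$\hat D(u)=\beta^B(\hat D(u))\subseteq\beta^{B'}(E_{o(u)}).\tag{3}$$

Suppose $o(u)$ is a processing operation. By (3), it is a split. Neither part contains $\hat D(u)$, since $o(u)$ is last on the path. So it is a split at $v(u)$.

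We charge the step as follows.

- If $o(\ell)$ is a split, we charge $o(\ell)$. Each split of the plan is charged at most once, because the scheduler never splits twice at one scheme node.
- Otherwise, let $u$ be the topmost key node for which $o(u)$ is a call. We charge $o=o(u)$.

In the second case we claim, with "below" including equality, that
$$\text{every leaf }\ell'\text{ with }\hat D(\ell')\cap E_o\ne\emptyset\text{ lies below }u.\tag{4}$$
Let $\ell'$ be a live leaf that is not below $u$, and let $a$ be the lowest common ancestor of $\ell'$ and $u$. Then $a$ is a key node strictly above $u$, so $o(a)$ is a split at $v(a)$. Its input contains $\hat D(u)$, so it precedes $o$ on a path of the plan. Thus $E_o$ lies in the half of $v(a)$ that contains $\hat D(u)$. The set $\hat D(\ell')$ lies in the other half, which proves (4).

Now fix a call $o$ of $f_j$. We show that at most $\tau_j$ steps are charged to it. Let $u$ be the key node selected in the first such step. The *heir* of $u$ is initially $u$ itself. When the heir is deleted as a parent in action 5, its surviving child becomes the heir.

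From that step on, $\hat D(\text{heir})\subseteq E_o$, and (4) remains true with the heir in place of $u$. In particular, no further step is charged to $o$ once the heir is closed as a leaf.

Suppose a step is charged to $o$ through a key node $u'$. Then $\hat D(u')\subseteq E_o$, so all live leaves below $u'$ are below the heir. Since $u'$ is a live leaf or has live leaves on both sides, $u'$ itself is below the heir. This has two consequences:

(a) Every step charged to $o$ passes through the heir.

(b) Once $\hat D(\text{heir})\subseteq E_o'$, no further step is charged to $o$. Otherwise the successor of $o$ would have an input containing $\hat D(u')$.

The inclusion in (b) holds if the heir is frozen, by Lemma 3.2 with $v=v(u)$. It also holds as soon as $f_j$ is called at the heir. Indeed, action 1 has brought the domain of the heir up to date, and the current bound $B$ is at least the bound $B'$ of $o$. As in (3), the result of the call lies in $f_j^{B'}(\beta^{B'}(E_o))\subseteq E_o'$.

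So every step charged to $o$ finds the heir unfrozen and increments its $j$th counter. This counter is passed from heir to heir and decreases only when $f_j$ is called. After at most $\tau_j$ charged steps, that call has been made. Adding the early splits, we obtain:

**Lemma 3.3** *For every plan, $S\le S^*+\sum_j\tau_jm_j^*+IK$.*

#### 3.3.4 Choosing the Periods

The plan has $S^*+1$ operations without a successor, so $2S^*+1\le N^*+\sum_jm_j^*$. With Lemma 3.3, this gives
$$T\le N^*+\sum_j(2\tau_j+1)m_j^*+2IK.\tag{5}$$

For $0<\delta\le1$, set
$$\alpha=\frac{(n+2)kc}\delta,\qquad\lambda=15\ln\alpha,\qquad\tau_j=\Big\lceil\frac{k\lambda c_j}\delta\Big\rceil.\tag{6}$$
Then $\alpha\ge3$ and $K\le2\lambda\alpha^2$. Using $\ln\ln\alpha\le\ln\alpha-1$, we get
$$4+2\ln K\le9+6\ln\alpha\le\lambda.$$
By Lemma 3.1, all calls together cost at most $\delta T$. Moreover, $2\tau_j+1\le\frac52k\lambda c_j/\delta$. Multiplying (5) by $1+\delta\le2$ proves the main result.

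**Theorem 3.4** *Let the branching scheme be fixed, let the filters and costs be as in Section 2.1, and choose the periods by (6). For every instance and every plan, the cost of the scheduler is at most*
$$(1+\delta)N^*+\frac{5k\lambda}\delta\,\Phi^*+4IK.$$
*It stores $O(nK)$ nodes, where $K=O(n^2k\lambda c/\delta)$. In fixed mode, the choice $\delta=1$ gives competitive ratio $O(k\log(nkc))$.*

The model does not charge for bookkeeping, but the competitive ratio does not depend on this. A step can begin just below the frozen nodes. By Section 3.2, it then touches $O(\log K)$ nodes on average. Suppose that each touch, consisting of one intersection and $k$ counter updates, costs $O(k)$. With $\tau_j=\lceil c_j\rceil$, inequality (5) gives $T\le5\,\mathrm{OPT}$ in fixed mode. Calls and bookkeeping then cost $O(k\log(nc))\cdot\mathrm{OPT}$.

### 3.4 Cost Based Filtering using Bounds $U_1$, $U_2$ and $U_3$

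Write $D[x_i=a]$ for $\{x\in D\mid x_i=a\}$. An upper bound $U$ defines a filter that removes every value $a$ of $x_i$ with $U(D[x_i=a])\le B$. This filter is monotone if $U$ never increases when the domain shrinks.

The bound $U_1(D)$ is the rounded-down value of the linear knapsack relaxation on $D$, or $-\infty$ if that is infeasible. It clearly has this property. Its filter takes time $O(n)$ after preprocessing [6, Section 3.1], and is at least as strong as the linear time filter of Dembo and Hammer [3].

The bound $U_3$ branches on the critical item $s$ of $D$, the first item that does not fit in the greedy solution:
$$U_3(D)=\max_{a\in\{0,1\}}U_1(D[x_s=a]).$$
It equals $U_1(D)$ if there is no critical item. Its filter takes time $O(n\log n)$ and is at least as strong as the linear time filter for the Martello–Toth bound $U_2$ [6, Sections 2.3 and 3].

The critical item changes with $D$, so the monotonicity of $U_3$ needs an argument. The greedy optimum is integral in every coordinate $i\ne s$. For these coordinates, $\max_aU_1(D[x_i=a])=U_1(D)$. For $i=s$, the maximum is at most $U_1(D)$. Hence
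$$U_3(D)=\min_{1\le i\le n}\ \max_{a\in\{0,1\}}U_1(D[x_i=a]),$$
and the right side never increases when $D$ shrinks. Theorem 3.4 now gives:

**Corollary 3.5** *Consider a CKP in fixed mode with a fixed branching scheme. Let the optional filters be those for $U_1$ and $U_3$, together with $k-2$ monotone filters for the rules, all of cost polynomial in $n$. The scheduler is within a factor $O(k\log(nk))$ of every plan. The plan may also use the Dembo–Hammer filter at the price of the $U_1$ filter, and the $U_2$ filter at the price of the $U_3$ filter.*

If the plan pays only linear time for $U_2$, the factor grows by at most $O(\log n)$.

## 4 Lower Bounds

All instances in this section are in fixed mode and use a static variable order with value $0$ on the left. They have $F=\emptyset$, so every map that shrinks domains is a filter.

We bound the expected cost of every deterministic scheduler on a random instance. The bound then holds for randomized schedulers as well, by averaging over their random choices.

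### 4.1 Filtering at the Current Choice Point Only

Call a scheduler *conventional* if it searches depth first, left before right, and calls filters only on the leaf that is next to be processed. Let $n\ge3d$, and let there be one filter, of cost $c=d^2$. We draw one of two instances.

- With probability $1-1/d$, the filter is the identity. The map $\beta$ empties a domain if one of $x_1,\dots,x_d$ is fixed to $1$, or if all of them are fixed. It leaves other domains unchanged. Here $\mathrm{OPT}\le2d+1$.
- With probability $1/d$, the map $\beta$ is the identity and the filter empties every domain. Here $\mathrm{OPT}\le d^2$.

Thus $\mathbb E[\mathrm{OPT}]\le4d$.

Without a call, the first $d$ moves are the same splits in both instances. A scheduler that calls the filter before completing them pays at least $d^2$. Any other scheduler is left with $d+1$ leaves, each with at least $2^{n-d}\ge d^2$ points. In the second instance, each of these leaves requires a call of its own or the processing of all its points. So the expected cost is again at least $d^2$. We obtain:

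**Proposition 4.1** *For $n\ge3d$ and one monotone filter of cost $d^2$, every conventional scheduler has competitive ratio at least $d/4$.*

### 4.2 Arbitrary Schedulers

Let $n\ge16k$, let $\beta$ be the identity, and let all $c_j=1$. We hide shortcuts of many different lengths in the search tree. Trying one is too unlikely to succeed to help a scheduler much, while a plan tries only those that work.

#### 4.2.1 The Instances

Put $h=\lfloor\log_4(n/(4k))\rfloor\ge1$. Let $q_0=1$ and $q_i=2/(i+3)$ for $i\ge1$, and let $L_i=\lceil4^iq_i\rceil$.

The sequence $L_i$ begins $1,2,7,22$. For $i\ge3$, we have $L_{i+1}\ge\frac{24}7(L_i-1)\ge3L_i$. By induction,
$$\sum_{i'<i}L_{i'}\le L_i/2.\tag{7}$$

The variable order begins with $g+2h$ *tree variables*. Next, for each $1\le j\le k$ and $0\le i\le h$, there is a *register* $(j,i)$ of $L_i-1$ variables. Last come $k$ variables that no filter fixes. We choose $g$ so that there are $n$ variables in total. Since
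$$2h+k\sum_i(L_i-1)+k\le2k4^h\le n/2,$$
we have $g\ge n/2$.

A *block of height $i$* is a subcube obtained by fixing the first $g+2(h-i)$ variables. There are $M=2^g4^h$ blocks of height $0$. Independently, each block of height $i$ receives label $j$ with probability $q_i/k$, for each $1\le j\le k$. With the remaining probability $1-q_i$, it receives no label.

A register is *full* in a domain if all its variables are fixed to $0$. On a nonempty domain $D$, the filter $f_j$ does the following simultaneously for every block $X\supseteq D$. Let $i$ be the height of $X$.

- If register $(j,i)$ is not full in $D$, take its first variable that is not fixed to $0$, and remove the value $1$.
- If the register is full in $D$ and $X$ has label $j$, return the empty set.

This filter is monotone. If $\emptyset\ne D\subseteq E$, every block containing $E$ contains $D$. A value removed from $E$ is either absent from $D$ or removed from it. A register that is full in $E$ is full in $D$.

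#### 4.2.2 The Cost of a Plan

The plan splits until it reaches a labeled block. If that block has height $i$ and label $j$, the plan empties it by $L_i$ calls of $f_j$.

Let $4^ia_i-1$ be the expected cost of this plan on a block of height $i$. Then $a_0=2$. An unlabeled block takes three splits and produces four blocks of the next height. For $i\ge1$, we have $L_i+1\le2\cdot4^iq_i$, and therefore
$$a_i\le(1-q_i)a_{i-1}+2q_i^2.$$
Multiplying by $(i+2)(i+3)$ gives
$$(i+2)(i+3)a_i\le(i+1)(i+2)a_{i-1}+8.$$
Hence $a_h\le(12+8h)/((h+2)(h+3))\le8/(h+3)$. Including the $2^g-1$ initial splits,
$$\mathbb E[\mathrm{OPT}]\le\frac{8M}{h+3}.\tag{8}$$

#### 4.2.3 The Cost of a Scheduler

Fix a deterministic scheduler, and let $Z$ be its number of moves. For a block $X$ of height $i$, the pair $(X,j)$ is *tested* by the first call of $f_j$ on a nonempty domain inside $X$ in which register $(j,i)$ is full. The test *succeeds* if $X$ has label $j$. We order the tests by time, breaking ties by height. The run depends on the labels only through their outcomes.

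**Tests need many moves.** A *$j$-move* is a call of $f_j$ or a split on a variable of some register $(j,i)$. Variables of register $(j,i)$ are fixed only by $j$-moves made inside a block of height $i$, and at most one per move. For a tested pair $(X,j)$ of height $i$, we can therefore select $L_i$ different $j$-moves: those that filled the register, and the testing call. They are made inside $X$, on one path of the search tree.

This path enters at most one block of each smaller height. By (7), at least $L_i/2$ of the selected moves are not selected for any test of smaller height. These remaining sets of moves are pairwise disjoint. Writing $i(e)$ for the height of a test $e$, we get
$$\sum_e4^{i(e)}q_{i(e)}\le\sum_eL_{i(e)}\le2Z.\tag{9}$$

**Tests rarely succeed.** Call a test *regular* if its height is positive, or if it is among the first $\lfloor k/2\rfloor$ tests of a block of height $0$. Given all earlier outcomes, a regular test of height $i$ succeeds with probability at most $2q_i/k$. For $i\ge1$, the probability is at most $(q_i/k)/(1-q_i)$, and $q_i\le1/2$. For $i=0$, either an earlier test of the block succeeded, or at least $k/2$ labels remain equally likely.

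**Every block must be eliminated.** A block $Y$ of height $0$ contains $2^k$ points whose register variables are all $0$. Unless a test succeeds for some block containing $Y$, each of these points must be processed individually. If the successful test is not regular, more than $k/2$ calls were made inside $Y$.

So either $Y$ lies in a block with a successful regular test, or more than $k/2$ moves are made inside $Y$. Counting the blocks of height $0$ gives
$$M\le\sum_{e\text{ regular and successful}}4^{i(e)}+\frac{2Z}k.$$
Taking expectations and using (9), we obtain
$$M\le\frac2k\,\mathbb E\Big[\sum_e4^{i(e)}q_{i(e)}\Big]+\frac2k\,\mathbb E[Z]\le\frac6k\,\mathbb E[Z].$$

Let $R=\frac k{96}\log_2(n/k)$, so that $R\le k(h+2)/48$. Together with (8), the last inequality yields
$$\mathbb E[Z-R\cdot\mathrm{OPT}]\ge\frac{kM}{6(h+3)}\ge\frac{2^{n/2}}6.$$
This proves the lower bound, with room for any polynomial additive term.

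**Theorem 4.2** *Let $n\ge16k$. For every scheduler, deterministic or randomized, there is an instance in fixed mode with a static variable order and $k$ monotone filters of unit cost on which its expected cost is at least*
$$\frac k{96}\log_2\frac nk\cdot\mathrm{OPT}+\frac{2^{n/2}}6.$$

Combining this with Theorem 3.4 determines the optimal ratio.

**Corollary 4.3** *Fix $\varepsilon>0$. For fixed mode, fixed branching schemes, and $k\le n^{1-\varepsilon}$ monotone filters with costs between $1$ and a fixed polynomial in $n$, the best worst-case competitive ratio of a scheduler is $\Theta(k\log n)$.*

## 5 Conclusions

Under a fixed branching scheme, monotone filters can be scheduled without predicting their effect. For a fixed objective bound, a deterministic rule based on counters comes within a factor $O(k\log(nkc))$ of the best placement of calls. In the range of Corollary 4.3, no black-box method improves on this by more than a constant factor. The rule filters at inner nodes and interleaves their subtrees, and Proposition 4.1 shows that some departure from conventional search is necessary.

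The lower bounds use artificial filters, so a scheduler that exploits the structure of knapsack bounds might do better. We have not evaluated the method experimentally. It remains open whether the additive term in improving mode can be removed at the same ratio, and which adaptive branching rules admit a comparable guarantee.
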